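# Smoothed-Gradient Heterogeneity Controls Hessian Dissimilarity in Federated Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study nonsmooth nonconvex federated optimization in which clients evaluate $L$-Lipschitz losses on $\mathbb R^n$ and the objective is smoothed over a ball of radius $\eta$. For general smooth objectives, a bound $\zeta$ on the heterogeneity of the client gradients gives no control on their Hessian dissimilarity, which is the quantity that lets local steps save communication. We show that ball smoothing links the two. The worst-case Hessian dissimilarity has order $(L+\zeta\sqrt n\log^{\alpha}(\mathrm eL/\zeta))/\eta$ for every $n\ge2$ and $0<\zeta\le L$, with $\alpha=1/2$ without constraints and $\alpha=3/2$ on boxes, balls, and other thick convex sets. Consequently, local steps on one representative client reduce the best known number of communication rounds by a factor of order $\min\{\sqrt n,L/\zeta\}$, up to logarithms. Furthermore, in high dimension and with many clients, the minimax number of uploads needed to find an $\epsilon$-stationary point of the smoothed objective is $\widetilde\Theta(\sqrt n\,\zeta^2\Delta/(\eta\epsilon^3))$, where $\Delta$ is the initial gap. The lower bound covers all randomized algorithms, messages of any length, and polynomially many function queries.

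## I. Introduction

Federated zeroth-order methods coordinate clients that can evaluate their losses but cannot differentiate them. We consider the problem

$$
\min_{x\in\mathcal X}\ f(x):=\sum_{i=1}^Mp_if_i(x),\qquad f_i(x):=\mathbb E_{\xi_i}[F_i(x,\xi_i)],\tag{1}
$$

where the weights $p_i>0$ sum to one, $\mathcal X\subseteq\mathbb R^n$ is closed and convex, and $n\ge2$. Each $F_i(\cdot,\xi_i)$ is Lipschitz but possibly nonsmooth and nonconvex. As in Dang and Li [1], the goal is a point at which the projected gradient mapping of the ball-smoothed objective $f_\eta$ has norm at most $\epsilon$. Throughout, $c,C,C_0,C_1,\dots$ are positive absolute constants, and $\widetilde\Theta$ omits logarithmic factors.

### A. Related Work

Ball smoothing turns an $L$-Lipschitz function into one whose gradient is Lipschitz with constant $L_\eta=\sqrt nL/\eta$, and this order cannot be improved [2], [3]. Diakonikolas and Guzmán [4] refined the constant through the local variation of the subgradients of the unsmoothed function. Variance reduction finds stationary points of $f_\eta$ with $\mathcal O(n^{3/2}\eta^{-1}\epsilon^{-3})$ queries [5]. Better dimension dependence is available for the weaker Goldstein criterion [6], [7].

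Federated zeroth-order methods with local steps were developed in [8], [9]. Dang and Li [1] treat a shared convex constraint by aggregating directions, and they measure heterogeneity by the variance $\zeta_\eta^2$ of the smoothed client gradients. Their methods use $\mathcal O(L_\eta\Delta\epsilon^{-2})$ rounds, and this leading term does not decrease with $\zeta_\eta$ or with the number of local steps.

In smooth federated optimization, local steps provably save rounds when the Hessian dissimilarity is smaller than the smoothness constant [10]–[14]. These works assume second-order similarity in addition to any first-order condition. Patel et al. [13] give upper and lower bounds in terms of both quantities, including under client sampling.

Lower bounds for stationarity rest on randomly rotated zero-chains [15] and their probabilistic versions [16]. Kornowski [17] and Liu [18] recently constructed Lipschitz chains for the Goldstein and Moreau-envelope criteria. Table I compares our results with the earlier bounds for problem (1).

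**Table I.** Leading terms for $\epsilon$-stationarity of $f_\eta$ when $\zeta_\eta\le\zeta$. Logarithms are omitted.

| Approach | Rounds | Uploads |
|---|---|---|
| FedZOO and FedVRZO [1] | $\sqrt nL\Delta/(\eta\epsilon^2)$ | $M\sqrt nL\Delta/(\eta\epsilon^2)$ |
| Recursion of [13], with dissimilarity bounded by $L_\eta$ | $\sqrt nL\Delta/(\eta\epsilon^2)$ | $\sqrt nL\zeta\Delta/(\eta\epsilon^3)$ |
| Theorem 2, with a reference client | $(L+\sqrt n\zeta)\Delta/(\eta\epsilon^2)$ | $(L+\sqrt n\zeta)\zeta\Delta/(\eta\epsilon^3)$ |
| Lower bound, Theorem 3 | — | $\sqrt n\zeta^2\Delta/(\eta\epsilon^3)$ |

### B. Motivation

For general smooth functions, close gradients do not imply close Hessians. The function $(\zeta^2/H)\sin(Hx_1/\zeta)$ has gradient at most $\zeta$ and Hessian norm $H$, for any $H$. The functions compared by $\zeta_\eta$, however, are ball averages of Lipschitz functions. We therefore ask whether a small $\zeta_\eta$ already forces second-order similarity.

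If the *unsmoothed* gradients differ by at most $\zeta$, the bound $\sqrt n\zeta/\eta$ is immediate, but that hypothesis is fragile. Two equally weighted clients with losses $L|x_1-a|$ and $L|x_1+a|$ have unsmoothed heterogeneity $L$ for every $a>0$, whereas $\zeta_\eta\le L_\eta a$. Analyticity does not settle the question either, because a ball average need not be twice differentiable.

### C. Main Contributions

1. We determine the largest Hessian dissimilarity compatible with a given $\zeta_\eta$, up to constants and for all parameter values (Theorem 1). The proof shows that along every line a ball-smoothed gradient is a Gaussian convolution plus a remainder whose Lipschitz constant is independent of $n$.
2. We combine this inequality with a projected zeroth-order version of the recursion in [13]. This improves the round and upload bounds in Table I by a factor of up to $\sqrt n$, with no assumption on Hessians (Theorem 2).
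3. We prove a lower bound that matches the upload bound up to logarithms in high dimension (Theorem 3). It uses a chain arranged on a binary search tree, whose Lipschitz constant is only logarithmic in its length.

### D. Organization

Section II introduces the smoothing construction and the heterogeneity measures. Section III gives the algorithm, Section IV states the results, and Section V concludes. All proofs are in the appendices.

## II. Preliminaries

### A. Spherical Smoothing and Two-Point Estimation

Let $u$ and $v$ be uniform on the unit ball $\mathbb B$ and on the unit sphere, respectively. For a Lipschitz function $g$, put $g_\eta(x):=\mathbb E[g(x+\eta u)]$. We use the standard relations

$$
\nabla g_\eta(x)=\mathbb E[\nabla g(x+\eta u)]=\frac n\eta\mathbb E[g(x+\eta v)v],\qquad
\|\mathbb E[\psi(v)v]\|^2\le\frac{\mathbb E[\psi(v)^2]}n.\tag{2}
$$

The inequality follows from Cauchy–Schwarz and $\mathbb E[vv^\top]=I/n$.

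For a batch $\mathcal W$ of independent sample–direction pairs $(\xi,v)$, the estimator

$$
\widehat g_i(x;\mathcal W):=\frac1{|\mathcal W|}\sum_{(\xi,v)\in\mathcal W}\frac n{2\eta}\bigl[F_i(x+\eta v,\xi)-F_i(x-\eta v,\xi)\bigr]v
$$

has mean $\nabla f_{i,\eta}(x)$. Stationarity is measured by

$$
\mathcal G_{\eta,a}(x):=a^{-1}\bigl[x-\Pi_{\mathcal X}(x-a\nabla f_\eta(x))\bigr].
$$

The norm of this mapping is nonincreasing in $a$ [7, Lemma 8.2].

### B. Heterogeneity Measures and Thick Sets

For a tuple of vectors $w=(w_1,\dots,w_M)$, write $\|w\|_p^2:=\sum_ip_i\|w_i\|^2$. Let $g:=(f_1-f,\dots,f_M-f)$. The smoothed-gradient heterogeneity of [1] and the Hessian dissimilarity are

$$
\zeta_\eta:=\sup_{x\in\mathcal X}\|\nabla g_\eta(x)\|_p,\qquad
\tau_\eta:=\sup_{\substack{x,y\in\mathcal X\\x\ne y}}\frac{\|\nabla g_\eta(x)-\nabla g_\eta(y)\|_p}{\|x-y\|}.
$$

**Definition 1 (Thick set).** A closed convex set $\mathcal X$ with nonempty interior is *$\kappa$-thick* if, for every $x\in\mathcal X$, every unit vector can be written as a finite sum $\sum_ja_je_j$ with $\|e_j\|=1$, $x+\eta e_j\in\mathcal X$, and $\sum_j|a_j|\le\kappa$.

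**Remark 1 (Examples).** The whole space and half-spaces are $1$-thick. A box with half-widths at least $\eta$ is $\sqrt2$-thick: split the vector according to whether each coordinate points toward the center. A closed convex union of balls of radius $\eta$ is $5$-thick: if $\hat x$ is the outward radial direction at $x$ in such a ball, write $e=(e-2\hat x)+2\hat x$.

## III. Federated Zeroth-Order Algorithm

The algorithm, which we call FedRCZO, lets one reference client take the local steps, while sampled clients correct the search direction. Its structure is that of CE-LSGD [13], with recursive differences [19] on the client and momentum variance reduction [20] on the server. We add only the projection and the two-point estimators. Client indices are drawn independently with probabilities $p_i$, and every draw uses a fresh batch.

**Algorithm 1 (FedRCZO).** Input: $x_0\in\mathcal X$ and $T,K,\gamma,\beta,b_0,b,N,N_0$.

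1. Draw $b_0$ clients. Let $v_0$ be the mean of their estimates $\widehat g_i(x_0;\mathcal W)$ with $|\mathcal W|=N$.
2. For $t=0,\dots,T-1$:
   - Client 1 sets $y_{t,0}=x_t$ and $w_{t,0}=v_t$. For $k=0,\dots,K-1$ it computes $y_{t,k+1}=\Pi_{\mathcal X}(y_{t,k}-\gamma w_{t,k})$. If $k<K-1$, it draws a fresh batch of size $N_0$ and sets
   $$w_{t,k+1}=w_{t,k}+\widehat g_1(y_{t,k+1};\mathcal W)-\widehat g_1(y_{t,k};\mathcal W).$$
   - Client 1 uploads $x_{t+1}=y_{t,K}$.
   - Draw $b$ clients. Each uploads $d=\widehat g_i(x_{t+1};\mathcal W)-(1-\beta)\widehat g_i(x_t;\mathcal W)$ with $|\mathcal W|=N$.
   - The server sets $v_{t+1}=(1-\beta)v_t+\bar d$, where $\bar d$ is the mean of these $b$ vectors.
3. Output $\widehat x=y_{t,k}$ for an independent uniform pair $(t,k)$ with $t<T$ and $k<K$.

For $K=1$, the server takes the projected step itself and no reference client is needed. A client drawn several times in one round can upload the sum of its vectors.

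## IV. Convergence Analysis

### A. Common Conditions

**Assumption 1 (Mean-square Lipschitz continuity).** Each $F_i(x,\xi_i)$ is integrable and is Lipschitz in $x\in\mathbb R^n$ with a square-integrable constant. For almost every $x$,

$$
\sum_ip_i\mathbb E\|\nabla F_i(x,\xi_i)\|^2\le L^2.
$$

The Lipschitz assumption of [1] implies Assumption 1 with $L^2=\sum_ip_iL_i^2$, after composing the losses with the projection onto their convex domain. Assumption 1 gives $\|\nabla g\|_p\le L$ almost everywhere. By (2), $f_\eta$ is $L_\eta$-smooth and $\tau_\eta\le L_\eta$, where $L_\eta:=\sqrt nL/\eta$.

**Assumption 2 (Heterogeneity and gap).** For some $0<\zeta\le L$, we have $\zeta_\eta\le\zeta$. Moreover, $f_\eta(x_0)-\inf_{\mathcal X}f_\eta\le\Delta$.

**Assumption 3 (Reference client; used only where stated).** Client 1 satisfies $\mathbb E\|\nabla F_1(x,\xi_1)\|^2\le L^2$ almost everywhere, and $\|\nabla f_{1,\eta}-\nabla f_\eta\|\le\zeta$ on $\mathcal X$.

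The results involve the quantities

$$
\lambda:=\log\frac{\mathrm eL}\zeta,\qquad
\bar\tau_\alpha:=\frac{L+\zeta\sqrt n\,\lambda^\alpha}\eta.
$$

### B. Auxiliary Results

Let $\varphi$ be the centered Gaussian density on $\mathbb R$ with variance $\eta^2/n$.

**Lemma 1 (Decomposition along a line).** Let $g=(g_1,\dots,g_M)$ be Lipschitz with $\|\nabla g\|_p\le L$ almost everywhere. For every $x$ and every unit vector $e$, there is a measurable $h:\mathbb R\to(\mathbb R^n)^M$ with $\|h\|_p\le3L$ such that

$$
t\mapsto\nabla g_\eta(x+te)-(h*\varphi)(t)
$$

is $(C_1L/\eta)$-Lipschitz on $\mathbb R$ in the norm $\|\cdot\|_p$.

**Lemma 2 (Interpolation with a rough remainder).** Let $I=\mathbb R$ and $\alpha=1/2$, or let $I=[0,\eta]$ and $\alpha=3/2$. Suppose that $G:I\to\mathbb R$ satisfies $|G|\le\zeta$, and that $G-h*\varphi$ is $(C_1L/\eta)$-Lipschitz on $I$ for some $h$ with $|h|\le3L$. Then $G$ is $C\bar\tau_\alpha$-Lipschitz on $I$.

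**Lemma 3 (Two-point moments).** Under Assumption 1, batches of size one satisfy

$$
\begin{aligned}
\sum_ip_i\mathbb E\|\widehat g_i(x;\mathcal W)\|^2&\le2nL^2,\\
\sum_ip_i\mathbb E\|\widehat g_i(x;\mathcal W)-\widehat g_i(y;\mathcal W)\|^2&\le nL_\eta^2\|x-y\|^2.
\end{aligned}
$$

Under Assumption 3, the same bounds hold for client 1 alone.

*Proofs.* See Appendix A.

### C. Sharp Bound on the Hessian Dissimilarity

Let $\tau^\star$ be the supremum of $\tau_\eta$ over all instances on $\mathcal X$ that satisfy Assumption 1 and $\zeta_\eta\le\zeta$. From now on, $\alpha=1/2$ if $\mathcal X=\mathbb R^n$, and $\alpha=3/2$ otherwise.

**Theorem 1 (Heterogeneity controls dissimilarity).** For every $\kappa$-thick set $\mathcal X$, every $n\ge2$, and every $0<\zeta\le L$,

$$
c\,\frac{L+\zeta\sqrt n\,\lambda^\alpha}\eta\ \le\ \tau^\star\ \le\ C\kappa\,\frac{L+\zeta\sqrt n\,\lambda^\alpha}\eta.
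$$

The lower bound already holds for two equally weighted, noiseless, $L$-Lipschitz clients.

*Proof.* See Appendix B.

**Remark 2 (Interpretation).** The factor $\sqrt n$ multiplies the heterogeneity rather than the Lipschitz constant. The term $L/\eta$ persists for every $\zeta>0$, although $\zeta_\eta=0$ implies $\tau_\eta=0$. The presence of a boundary costs exactly one more power of $\lambda$.

**Remark 3 (Thin sets).** Some thickness is necessary. The clients $\pm L|x_1|$ on the slab $\{|x_1|\le w\}$ have $\zeta_\eta\le L_\eta w$, while $\tau_\eta\ge cL_\eta$ for every $w>0$. For an arbitrary closed convex set, the upper bound applies if the heterogeneity is measured on the $5$-thick set $\mathcal X+\eta\mathbb B$.

### D. Convergence Analysis of FedRCZO

Put $\tau:=C_0\kappa\bar\tau_\alpha$, where $C_0\ge1$ is large enough that Theorem 1 gives $\tau_\eta\le\tau$. We also take $C_0$ large enough that, under Assumption 3, $\nabla f_{1,\eta}-\nabla f_\eta$ is $\tau$-Lipschitz on $\mathcal X$. This follows from Theorem 1 for the pair $\pm(f_1-f)$, with $2L$ in place of $L$.

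Set $\tau_0:=\tau$ under Assumption 3, and $\tau_0:=\max\{\tau,L_\eta\}$ otherwise. With $\vartheta:=\tau/\tau_0$, choose

$$
\begin{gathered}
K=\lceil L_\eta/\tau_0\rceil,\qquad
\gamma=\frac1{12K\tau_0},\qquad
T=\lceil144\tau_0\Delta/\epsilon^2\rceil,\qquad N_0=nK,\\
b=\lceil14\vartheta\zeta/\epsilon\rceil,\qquad
\beta=\vartheta^2/b,\qquad
b_0=\lceil98\zeta^2/\epsilon^2\rceil,\qquad
N=\lceil2nL^2/\zeta^2\rceil.
\end{gathered}\tag{3}
$$

**Theorem 2 (Complexity of FedRCZO).** Let $\mathcal X$ be $\kappa$-thick, let Assumptions 1 and 2 hold, and let $\epsilon\le\min\{\zeta,\sqrt{\tau\Delta}\}$. With the parameters (3), $\mathbb E\|\mathcal G_{\eta,a}(\widehat x)\|^2\le\epsilon^2$ for all $a\ge\gamma$, and in particular for $a=1/L_\eta$. The method uses $\mathcal O(\tau_0\Delta/\epsilon^2)$ rounds and

$$
\mathcal O\Bigl(\frac{\zeta^2}{\epsilon^2}+\frac{\tau_0\Delta}{\epsilon^2}+\frac{\tau\zeta\Delta}{\epsilon^3}\Bigr)\tag{4}
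$$

uploads, each an $n$-dimensional vector. If Assumption 3 holds or $\epsilon\le\zeta^2/L$, then the middle term of (4) can be dropped, and the total number of function queries is

$$
\mathcal O\Bigl(\frac{nL^2}{\epsilon^2}+\frac{nL^2\tau\Delta}{\zeta\epsilon^3}\Bigr).
$$

*Proof.* See Appendix C.

**Remark 4.** Under Assumption 3 and for bounded $\kappa$, the round count improves that of [1] by a factor of order $\min\{\sqrt n,L/(\zeta\lambda^\alpha)\}$. It is dimension-free once $\zeta\lambda^\alpha\le L/\sqrt n$. For $\zeta\ge L/\sqrt n$, the leading query term is $\lambda^\alpha n^{3/2}L^2\Delta/(\eta\epsilon^3)$, which is the centralized rate of [5] up to the factor $\lambda^\alpha$.

### E. Communication Lower Bound

We allow any randomized algorithm in which clients query their own functions adaptively and communicate only with the server, which produces the output. Downlink messages are free. An *upload* is one message, of any length, from one client.

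**Theorem 3 (Upload lower bound).** Let $\mathcal X=\mathbb R^n$, $x_0=0$, $p_i=1/M$, $Q\ge1$, and $\Lambda:=\log(2nQ)$. Suppose that

$$
M\ge17,\qquad L\ge\zeta\ge C\Lambda\epsilon,\qquad
C\Lambda\le\frac\Delta{\eta\epsilon}\le\frac{\sqrt n}{C\Lambda^{3/2}}.\tag{5}
$$

Consider an algorithm that makes at most $Q$ function queries and at most $\mathsf S$ uploads. If it achieves $\mathbb E\|\nabla f_\eta(\widehat x)\|\le\epsilon$ on every noiseless instance satisfying Assumptions 1–3, then

$$
\mathsf S\ge c\,\frac{\sqrt n\,\Delta}{\eta\epsilon\Lambda^{3/2}}\min\Bigl\{M,\frac{\zeta^2}{\Lambda^2\epsilon^2}\Bigr\}.
$$

*Proof.* See Appendix D.

**Corollary 1 (Minimax number of uploads).** In the setting of Theorem 3, let $M\ge\zeta^2/\epsilon^2$ and $n\ge L^2/\zeta^2$, and let $Q$ be at least the query count of Theorem 2. Under Assumptions 1–3, the minimax number of uploads is

$$
\widetilde\Theta\Bigl(\frac{\sqrt n\,\zeta^2\Delta}{\eta\epsilon^3}\Bigr).
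$$

The upper and lower bounds differ by a factor $\mathcal O(\Lambda^4)$. If $\epsilon\le\zeta^2/L$, the same holds under Assumptions 1 and 2 alone.

*Proof.* Here $\tau=\mathcal O(\zeta\sqrt{n\lambda}/\eta)$ and $\lambda=\mathcal O(\Lambda)$, and the last term of (4) dominates. Combine Theorems 2 and 3. ∎

**Remark 5.** Every client in the hard instances is $(\zeta^2/\epsilon)$-Lipschitz. Hence, for $\epsilon\ge\zeta^2/L$, Theorem 3 also holds when each client is required to be $L$-Lipschitz. For smaller $\epsilon$, it relies on the mean-square form of Assumption 1.

## V. Conclusion

We determined how much second-order similarity follows from smoothed-gradient heterogeneity, both without constraints and on thick convex sets. The inequality lets local zeroth-order steps save communication under first-order conditions alone, and it yields the minimax number of uploads in high dimension up to logarithms. We do not claim that the round bound of Theorem 2 is optimal. The optimal number of uploads for $n<L^2/\zeta^2$ also remains open.

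## Appendix A. Proofs of Auxiliary Results

In Appendices A and B we rescale so that $\eta=1$, except in the proof of Lemma 3.

Let $\pi_n(s)\propto(1-s^2)^{(n-3)/2}$ be the density of one coordinate of $v$, and let $n\ge8$. Since $\pi_n(s)/(1-s^2)=\frac{n-2}{n-3}\pi_{n-2}(s)$, we have

$$
\int|s|^j\frac{\pi_n(s)}{1-s^2}\,ds\le Cn^{-j/2},\qquad0\le j\le4.\tag{6}
$$

We also need the estimates

$$
\int|\pi_n-\varphi|\le\frac Cn,\qquad
\int n|s|\,|\pi_n-\varphi|\le C,\qquad
\int|\pi_n'-\varphi'|\le C.\tag{7}
$$

The first is the one-coordinate case of the Diaconis–Freedman theorem [21]. The second follows from the first by Cauchy–Schwarz, because $\int s^2(\pi_n+\varphi)=2/n$. The third follows from the second, from (6), and from the identity

$$
\pi_n'-\varphi'=-ns(\pi_n-\varphi)+s\,\frac{3-ns^2}{1-s^2}\,\pi_n.
$$

*Proof of Lemma 1.* For $n<8$, take $h=0$ and use the $L_\eta$-Lipschitz bound. Let $n\ge8$. We may assume that $g$ is smooth and that $\|\nabla g\|_p\le L$ everywhere. Indeed, mollification preserves the bound, and the conclusion passes to a weak-$*$ limit of the bounded functions $h$.

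Write $v=se+r(s)w$, where $r(s)=\sqrt{1-s^2}$ and $w$ is uniform on the unit sphere of $e^\perp$. For $z\in\mathbb R$ and $0<r\le1$, define

$$
a(z,r):=\mathbb E_w[g(x+ze+rw)],\qquad
b(z,r):=nr\,\mathbb E_w[g(x+ze+rw)w].
$$

Both $\partial_za$ and $\partial_ra$ have weighted norm at most $L$. By (2) in dimension $n-1$,

$$
\|b\|_p\le\frac{nr^2L}{n-1}\le2Lr^2,\qquad
\|\partial_rb\|_p\le\frac{\|b\|_p}r+\frac{nL}{\sqrt{n-1}}\le3\sqrt nL.
$$

Put $q(s):=ns\pi_n(s)$. By (2), the function $G(t):=\nabla g_\eta(x+te)$ equals

$$
G(t)=e\int a(z,r(z-t))\,q(z-t)\,dz+\int b(z,r(z-t))\,\pi_n(z-t)\,dz.
$$

Let $G_0$ be the same expression with $r(z-t)$ replaced by $1$. Differentiating in $t$ and using $1-r(s)\le s^2$ gives

$$
\|(G-G_0)'\|_p\le L\int\bigl(|r'||q|+s^2|q'|\bigr)+3\sqrt nL\int\bigl(|r'|\pi_n+s^2|\pi_n'|\bigr).
$$

Here

$$
|r'|\le\frac{|s|}{1-s^2},\qquad
|\pi_n'|\le\frac{n|s|\pi_n}{1-s^2},\qquad
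|q'|\le n\pi_n+\frac{n^2s^2\pi_n}{1-s^2}.
$$

By (6), the first integral is $\mathcal O(1)$ and the second is $\mathcal O(n^{-1/2})$. Thus $G-G_0$ is $CL$-Lipschitz.

Now let $h(z):=\partial_za(z,1)e+b(z,1)$, so that $\|h\|_p\le3L$. Since $\varphi'=-ns\varphi$, integration by parts shows that $h*\varphi$ is $G_0$ with $\pi_n$ replaced by $\varphi$. Consequently,

$$
(G_0-h*\varphi)'(t)=e\int\partial_za(t+s,1)\,ns(\pi_n-\varphi)\,ds-\int b(t+s,1)(\pi_n'-\varphi')\,ds.
$$

By (7), this has weighted norm at most $CL$. ∎

*Proof of Lemma 2.* Put $A:=h*\varphi$ and $D:=\sup_I|A'|$. It suffices to bound $D$, and we may assume $D\ge\zeta\sqrt n$.

Let $k:=\lceil\lambda\rceil+1$, so that $L/\zeta\le\mathrm e^k$. The Hermite formula and Cauchy–Schwarz give $\int|\varphi^{(j)}|\le\sqrt{j!}\,n^{j/2}$. Hence, on all of $\mathbb R$,

$$
|A^{(k+1)}|\le3L\sqrt{(k+1)!}\,n^{(k+1)/2}\le D\,(7\sqrt{kn})^k.\tag{8}
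$$

We next show that $|A''|\le\Omega D$ on $I$ for a suitable $\Omega$.

If $I=\mathbb R$, apply Kolmogorov's inequality [22],

$$
\|\psi'\|_\infty\le\tfrac\pi2\|\psi\|_\infty^{1-1/k}\|\psi^{(k)}\|_\infty^{1/k},
$$

to $\psi=A'$. Together with (8), it allows $\Omega=11\sqrt{kn}$.

If $I=[0,1]$, fix $t\in I$ and a subinterval that contains $t$ and has length $\ell:=\min\{1,\sqrt{k/n}/(7\mathrm e)\}$. Let $P$ be the Taylor polynomial of $A'$ at $t$ of degree $k-1$. By (8), on this subinterval

$$
|A'-P|\le D(k/\mathrm e)^k/k!\le D,
$$

so $|P|\le2D$ there. Markov's inequality [22] states that $\max|P'|\le2(\deg P)^2\max|P|/\ell$ on an interval of length $\ell$. Since $A''(t)=P'(t)$, we may take $\Omega=4k^2/\ell$.

In both cases, each $t\in I$ has a point $t'\in I$ with $|t-t'|=1/\Omega$. Taylor's formula and the hypotheses on $G$ give

$$
\frac{|A'(t)|}\Omega-\frac D{2\Omega}\le|A(t')-A(t)|\le2\zeta+\frac{C_1L}\Omega.
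$$

Taking the supremum over $t$ yields $D\le4\zeta\Omega+2C_1L$. For $I=\mathbb R$, this is the claim. For $I=[0,1]$, use $\Omega\le C(\lambda^2+\sqrt n\lambda^{3/2})$ and $\zeta\lambda^2\le CL$. ∎

*Proof of Lemma 3.* By mollification and Fatou's lemma, we may assume that the losses are smooth and that Assumption 1 holds at every point.

The odd part of $v\mapsto F_i(x+\eta v,\xi_i)$ has second moment at most the variance of that function. By the Poincaré inequality on the sphere, this variance is at most $\eta^2(n-1)^{-1}\mathbb E_v\|\nabla F_i(x+\eta v,\xi_i)\|^2$. The first bound follows because $n^2/(n-1)\le2n$.

Integration along a segment gives $\sum_ip_i\mathbb E|F_i(x,\xi_i)-F_i(y,\xi_i)|^2\le L^2\|x-y\|^2$, which implies the second bound. The argument for client 1 alone is identical. ∎

## Appendix B. Proof of Theorem 1

*Upper bound.* Fix $x\in\mathcal X$ and a unit vector $e$ with $x+e\in\mathcal X$. Take the weighted inner product of $\nabla g_\eta(x+te)$ with any tuple of unit norm, and apply Lemmas 1 and 2. This shows that $t\mapsto\nabla g_\eta(x+te)$ is $C\bar\tau_\alpha$-Lipschitz on $[0,1]$, and on all of $\mathbb R$ if $\mathcal X=\mathbb R^n$.

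The Lipschitz map $\nabla g_\eta$ is differentiable almost everywhere. At each point of differentiability in $\mathcal X$, Definition 1 bounds the operator norm of its derivative by $C\kappa\bar\tau_\alpha$. Since $\mathcal X$ is convex with nonempty interior, $\tau_\eta\le C\kappa\bar\tau_\alpha$.

*Lower bound.* We use the clients $f_1=\psi$ and $f_2=-\psi$ with equal weights, where $\psi$ is $L$-Lipschitz. Then $\zeta_\eta=\sup_{\mathcal X}\|\nabla\psi_\eta\|$, and $\tau_\eta$ is the Lipschitz constant of $\nabla\psi_\eta$ on $\mathcal X$.

First, place the origin in the interior of $\mathcal X$ and take $\psi(x)=(L/\omega)\sin(\omega(\|x\|-1))$. By (2), $\|\nabla\psi_\eta\|\le\sqrt nL/\omega$, which is at most $\zeta$ for large $\omega$. On the other hand,

$$
\nabla^2\psi_\eta(0)=n\mathbb E[v\nabla\psi(v)^\top]=LI.
$$

Thus $\tau^\star\ge L$.

Next, let $n\ge6$ and $n'=n+2$. For a continuous $h$ with $|h|\le L$, take $\psi(x)=\int_0^{x_1}h(\sqrt{n'}s)\,ds$. One coordinate of $u$ has density $\pi_{n'}$. Hence (7) gives

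$$
\nabla\psi_\eta(x)=\bigl[A(\sqrt{n'}x_1)+R(x_1)\bigr]e_1,\qquad
|R|\le\frac{C_2L}n,\quad|R'|\le C_2L,\tag{9}
$$

where $A(t):=\mathbb E[h(t+Z)]$ and $Z$ is standard normal. We choose $h$ according to the constraint.

If $\mathcal X=\mathbb R^n$, let $h(t)=\frac\zeta2\mathrm e^{\lambda/2}\sin(\sqrt\lambda\,t)$. Then $|h|\le L$ and $A(t)=\frac\zeta2\sin(\sqrt\lambda\,t)$, so $A'(0)=\zeta\sqrt\lambda/2$.

If $\mathcal X\ne\mathbb R^n$, choose coordinates with $0\in\partial\mathcal X$ and $\mathcal X\subseteq\{x_1\ge0\}$. Consider the entire function

$$
A(z):=\frac\zeta4\cos(\lambda^{3/4}\sqrt z)\,\mathrm e^{-z^2/8}.
$$

Since $\lambda^{3/4}\sqrt{|z|}\le\lambda+|z|^2/8$, we have $|A(t+\mathrm iy)|\le(\mathrm eL/4)\,\mathrm e^{y^2/4}$. The real function $h(t):=\mathbb E[A(t+\mathrm iZ)]$ therefore satisfies $|h|\le\mathrm e\sqrt2L/4\le L$. The mean value property gives $\mathbb E[h(t+Z)]=A(t)$. Moreover, $|A|\le\zeta/4$ on $[0,\infty)$ and $A'(0)=-\zeta\lambda^{3/2}/8$.

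Suppose that $\zeta\ge2C_2L/n$. In both cases, (9) gives $\zeta_\eta\le\zeta$. The Hessian of $\psi_\eta$ is continuous, and interior points of $\mathcal X$ accumulate at $0$. Therefore,

$$
\tau^\star\ge\tfrac18\zeta\sqrt n\,\lambda^\alpha-C_2L.
$$

Together with $\tau^\star\ge L$, this proves the claim.

In the remaining cases, $n<6$ or $\zeta<2C_2L/n$, we have $n\le CL/\zeta$. Then $\zeta\sqrt n\lambda^{3/2}\le CL$, and the bound $\tau^\star\ge L$ suffices. ∎

## Appendix C. Proof of Theorem 2

Put $e_{t,k}:=w_{t,k}-\nabla f_\eta(y_{t,k})$ and $\bar V:=\epsilon^2/49$. Define

$$
V_t:=\mathbb E\|v_t-\nabla f_\eta(x_t)\|^2,\qquad
S_t:=\sum_{k<K}\mathbb E\|y_{t,k+1}-y_{t,k}\|^2,
$$

together with $S:=\sum_{t<T}S_t$ and $E:=\sum_{t<T}\sum_{k<K}\mathbb E\|e_{t,k}\|^2$.

*Server error.* We have $\tau\ge\zeta\sqrt n/\eta$. Hence Lemma 3 and the choice of $N$ give, for a sampled client,

$$
\operatorname{Var}\widehat g_i(x;\mathcal W)\le2\zeta^2,\qquad
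\operatorname{Var}\bigl[\widehat g_i(x;\mathcal W)-\widehat g_i(y;\mathcal W)\bigr]\le2\tau^2\|x-y\|^2.
$$

In particular, $V_0\le2\zeta^2/b_0\le\bar V$. Each uploaded vector can be written as

$$
d=\beta\widehat g_i(x_{t+1};\mathcal W)+(1-\beta)\bigl[\widehat g_i(x_{t+1};\mathcal W)-\widehat g_i(x_t;\mathcal W)\bigr].
$$

Its conditional mean is $\nabla f_\eta(x_{t+1})-(1-\beta)\nabla f_\eta(x_t)$. Its conditional variance is at most $4\beta^2\zeta^2+4\tau^2\|x_{t+1}-x_t\|^2$. Since $\mathbb E\|x_{t+1}-x_t\|^2\le KS_t$, the choices (3) give

$$
V_{t+1}\le(1-\beta)V_t+\beta(\bar V+4\tau_0^2KS_t).
$$

Unrolling this recursion, we obtain $\sum_{t<T}V_t\le T\bar V+4\tau_0^2KS$.

*Local error.* With $g_1=f_1-f$, the local recursion gives

$$
e_{t,k}=[v_t-\nabla f_\eta(x_t)]+[\nabla g_{1,\eta}(y_{t,k})-\nabla g_{1,\eta}(x_t)]+\mu_{t,k},
$$

where $\mu_{t,k}$ is a sum of martingale differences. The last two terms vanish if $K=1$. Otherwise Assumption 3 holds. The second term then has second moment at most $\tau_0^2KS_t$, and Lemma 3 gives $\mathbb E\|\mu_{t,k}\|^2\le L_\eta^2S_t/K\le\tau_0^2KS_t$.

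Thus $\mathbb E\|e_{t,k}\|^2\le3V_t+6\tau_0^2KS_t$. Summing over $t$ and $k$ yields

$$
E\le3KT\bar V+18\tau_0^2K^2S=3KT\bar V+\frac S{8\gamma^2}.\tag{10}
$$

*Descent.* Since $\gamma\le1/(2L_\eta)$, smoothness, projection optimality, and Young's inequality give

$$
f_\eta(y_{t,k+1})\le f_\eta(y_{t,k})+\gamma\|e_{t,k}\|^2-\frac1{2\gamma}\|y_{t,k+1}-y_{t,k}\|^2.
$$

Telescoping gives $S/(2\gamma)\le\Delta+\gamma E$. By (10), it follows that $S/\gamma^2\le\frac83(\Delta/\gamma+3KT\bar V)$. Nonexpansiveness of the projection then gives

$$
\mathbb E\|\mathcal G_{\eta,\gamma}(\widehat x)\|^2
\le\frac{2S/\gamma^2+2E}{KT}
\le\frac{72\tau_0\Delta}T+24\bar V\le\epsilon^2.
$$

*Counts.* There are at most $b_0+T(b+1)+1$ uploads, which gives (4). There are $\mathcal O(N(b_0+bT)+nK(K-1)T)$ queries, and $K\le2L/\zeta$. If Assumption 3 holds or $\epsilon\le\zeta^2/L$, then $\tau_0\le\tau\zeta/\epsilon$. In that case $bT=\mathcal O(\tau\zeta\Delta/\epsilon^3)$, and the stated bounds follow. ∎

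## Appendix D. Proof of Theorem 3

The random rotation follows [15], and the rarely revealed link follows [16]. Monotone chains that admit a fixed descent direction near each point appear in [17]. A penalty on negative coordinates and a radial term are used in [18]. The tree below and the threshold $r$ serve to keep the Lipschitz constant logarithmic and the slope intact after ball smoothing.

*Parameters.* Put

$$
\theta:=8\sqrt{\Lambda/n},\qquad\ell:=3\theta\eta,\qquad\epsilon_1:=60\epsilon.
$$

Let $J=2^k$ be the largest power of two not exceeding $\Delta/(120\Lambda\epsilon_1\ell)$. Set $q:=\theta\sqrt J$ and $m:=\min\{M-1,\lfloor(\zeta/(19k\epsilon_1))^2\rfloor\}$. If the constant in (5) is large enough, then

$$
4\le J\le n/2,\qquad k\le2\Lambda,\qquad kq\le1/200,\qquad m\ge16.
$$

It suffices to show that every algorithm with $\mathsf S\le mJ/64$ fails.

*The tree function.* Write $[t]_a^b:=\min\{\max\{t,a\},b\}$, and define

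$$
H_0:=4k+8,\qquad B_\nu:=2H_\nu/k+4,\qquad H_{\nu+1}:=2H_\nu+B_\nu.
$$

Since $H_{\nu+1}+4\le(2+2/k)(H_\nu+4)$, we have $H_k\le60\Lambda J$.

For $z\in\mathbb R^J$ and $a\in[0,H_0]^J$, we define $\Psi_I(z,a)$ on the dyadic blocks $I$ of $\{1,\dots,J\}$. At a leaf, $\Psi_{\{j\}}:=a_j$. Suppose that $I$ has left and right halves $I'$ and $I''$ of size $2^\nu$. We call $j=\max I'$ its *split* and set

$$
\Psi_I:=\bigl[k(z_j-2)\bigr]_{\Psi_{I'}}^{H_\nu+\Psi_{I''}}+[z_j]_0^{B_\nu}.\tag{11}
$$

Let $\Psi$ be the function at the root. The path from the root to leaf $j$ turns right at split $j-1$ if $j>1$, and turns left at split $j$ if $j<J$. Induction on (11) gives the following properties.

- **(P1)** A block of size $2^\nu$ has values in $[0,H_\nu]$. The function $\Psi$ is nondecreasing in every argument and depends on $z$ only through its positive part.
- **(P2)** $|\Psi(z,a)-\Psi(z',a')|\le2k\|z-z'\|_\infty+\|a-a'\|_\infty$.
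- **(P3)** Descend from the root, turning left exactly when $k(z_j-2)\le H_\nu$, and let $\iota(z)$ be the leaf reached. Then $\Psi$ depends on $a$ only through $a_{\iota(z)}$. If $\iota(z)>1$, then $z_{\iota(z)-1}>0$.

For (P3), note that the first term of (11) does not involve $\Psi_{I''}$ in the left case, and does not involve $\Psi_{I'}$ in the right case.

*The threshold.* Let $U=(u_1,\dots,u_J)$ be a uniformly random orthonormal frame in $\mathbb R^n$. Put $c_j=\langle u_j,x\rangle$, and let $\rho(x)$ be the distance from $x$ to the range of $U$. Define $r=r(x)\ge0$ by

$$
r^2=\rho^2+\sum_{j=1}^J\min\{c_j^2,\theta^2r^2\}.\tag{12}
$$

The square root of the right-hand side is a monotone $q$-contraction in $r$, and it is $1$-Lipschitz in $x$. Hence $r$ is well defined, $2$-Lipschitz, and nondecreasing in $\rho$, and $\rho\le r\le\frac32\rho$.

Subtracting two instances of (12) gives two further facts.

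- **(R1)** If $c'=c$ and $\rho'\ge\rho$, then $r'^2-r^2\ge\rho'^2-\rho^2$. Hence $r'-r\ge\frac23(\rho'-\rho)$.
- **(R2)** If $\rho'=\rho$, then $|r'-r|\le\theta\sum_j(|c_j'-c_j|+\theta|r'-r|)$. Hence $|r'-r|\le2q\|c'-c\|$.

*The objective.* Define

$$
y:=U^\top x/\ell,\quad s:=\theta r/\ell,\quad z:=y-s\mathbf1,\quad d:=-y-s\mathbf1,\quad a_j:=[y_j+H_0/2]_0^{H_0},
$$

and let

$$
\Gamma(y,s):=\sum_{\nu=1}^k\|(d-2\nu\mathbf1)_+\|-\Psi(z,a),\qquad
\Phi(x):=r(x)+\ell\,\Gamma(y,s).
$$

The function $\Gamma$ is nonincreasing in every $y_j$. By (P2), it is $4k$-Lipschitz in $y$ and $3k\sqrt J$-Lipschitz in $s$. Thus $\Phi$ is $7k$-Lipschitz. The same holds for the function $\Phi_0$ obtained by replacing $a$ with $0$.

**Lemma 4 (Slope after smoothing).** If $z_{J-1}(x)\le0$, then $\|\nabla\Phi_\eta(x)\|\ge1/20$.

*Proof.* Let $x'=x+\eta u$, and use primes for quantities evaluated at $x'$.

Suppose first that $\rho(x)\ge2\eta$. Let $e$ be the unit vector along the component of $x$ orthogonal to $U$. When $x'$ moves along $e$, the vector $y'$ is constant and $\rho'$ increases at rate at least $\sqrt3/2$. By (R1), $r'$ increases at rate at least $1/2$. Hence $\Phi$ increases at rate at least $(1-3kq)/2\ge1/4$. Averaging over $u$ proves the claim.

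Suppose now that $\rho(x)<2\eta$, so that $s\le1$. Let $\mathcal E$ be the event that $|\langle u_j,u\rangle|<\theta$ for all $j$. For the fixed frame $U$, concentration on the ball gives $\Pr(\mathcal E)\ge1-2J\mathrm e^{-n\theta^2/2}\ge1/2$. On $\mathcal E$, every coordinate of $y'-y$, $z'-z$, and $d'-d$ has absolute value below $1$.

We find a unit vector $w\ge0$, depending only on $x$, such that on $\mathcal E$ the function $\Gamma(\cdot,s')$ decreases at $y'$ along $w$ at rate at least $1/6$. Every term of $\Gamma$ is nonincreasing in $y$, so it suffices to exhibit one term that does this.

*Case 1: $d_{\max}:=\max_jd_j\ge2k+2$.* Put $\mathcal N(t):=\|(d-t\mathbf1)_+\|$. Then $\mathcal N(2k+1)\ge d_{\max}/(2k+2)$ and $\mathcal N(1)\le\sqrt J\,d_{\max}$. Therefore some $\nu\in\{1,\dots,k\}$ satisfies

$$
\frac{\mathcal N(2\nu+1)}{\mathcal N(2\nu-1)}\ge2^{-1/2}(2k+2)^{-1/k}\ge\frac16.
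$$

Take $w=(d-(2\nu+1)\mathbf1)_+/\mathcal N(2\nu+1)$. On $\mathcal E$, the vector $(d'-2\nu\mathbf1)_+$ dominates $\mathcal N(2\nu+1)w$ coordinatewise and has norm at most $\mathcal N(2\nu-1)$. Its norm therefore decreases at rate at least $1/6$ when $y'$ moves along $w$.

*Case 2: $d_{\max}<2k+2$.* Descend from the root. At split $j$, turn left if $z_j\le1$, turn right if $z_j\ge B_\nu-1$, and otherwise stop. On $\mathcal E$, the first term of (11) equals $\Psi_{I'}$ near $z'$ at each left turn, and it equals $H_\nu+\Psi_{I''}$ near $z'$ at each right turn.

If the descent stops at split $j$, then $0<z_j'<B_\nu$. The second term of (11) then increases at unit rate in $y_j'$, and we take $w=e_j$.

Otherwise the descent reaches a leaf $j$. We have $j\ne J$ because $z_{J-1}\le0$, so the path turned left at split $j$. Thus $y_j=z_j+s\le2$ and $y_j=-d_j-s>-2k-3$. It follows that $|y_j'|<H_0/2$, so $a_j'$ increases at unit rate in $y_j'$. Again we take $w=e_j$.

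Finally, by (R2), the change of $r$ along $Uw$ contributes at most $2q(1+3kq)\le1/50$ to the rate of change of $\Phi$. Outside $\mathcal E$, the function $\Gamma(\cdot,s')$ is still nonincreasing along $w$. Hence

$$
\langle\nabla\Phi_\eta(x),Uw\rangle\le-\tfrac1{12}+\tfrac1{50}<-\tfrac1{20}.\qquad∎
$$

*The clients.* For $A\subseteq\{1,\dots,J\}$, put $D_A(x):=\ell[\Psi(z,a\mathbf1_A)-\Psi(z,0)]$. By (P1)–(P3), $D_A$ is nonnegative, $6k$-Lipschitz, and additive in $A$, and it vanishes unless $\iota(z)\in A$. Also, $\Phi=\Phi_0-D_{\{1,\dots,J\}}$.

From clients $2,\dots,M$, form $m$ disjoint groups of size $\lfloor(M-1)/m\rfloor$. Each group has total weight $\bar p\ge1/(4m)$. Draw owners $o_1,\dots,o_J$ independently and uniformly from the $m$ groups, independently of $U$. Let $A_i:=\{j:o_j=i\}$.

Every client in group $i$ receives the loss $\epsilon_1(\Phi_0-D_{A_i}/\bar p)$. All other clients, including client 1, receive $\epsilon_1\Phi_0$. Then $f=\epsilon_1\Phi$.

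At each $x$, at most one $D_{A_i}$ is positive. The others attain their minimum at $x$, so their gradients vanish wherever they exist. Consequently, almost everywhere,

$$
\Bigl(\sum_ip_i\|\nabla f_i\|^2\Bigr)^{1/2}\le\epsilon_1(7k+12k\sqrt m)\le19k\epsilon_1\sqrt m\le\zeta.
$$

This gives Assumption 1 and, by Jensen's inequality, $\zeta_\eta\le\zeta$. Assumption 3 holds because $7k\epsilon_1\le\zeta$. Since $\Phi(0)\le0$ and $\Phi\ge-\ell H_k$, the initial gap is at most $\epsilon_1(7k\eta+\ell H_k)\le\Delta$. Each client has Lipschitz constant at most $31k\epsilon_1m\le\zeta^2/\epsilon$, as claimed in Remark 5.

*Hidden directions.* Let $\rho_\sigma(x)$ be the distance from $x$ to the span of $u_1,\dots,u_\sigma$. Call $x$ *$\sigma$-blind* if $|c_j|\le\theta\rho_\sigma(x)/2$ for all $j>\sigma$.

For such a point, $\rho^2\ge(1-q^2/4)\rho_\sigma^2$, so $|c_j|\le\theta r$ for all $j>\sigma$. Equation (12) then reduces to

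$$
r^2=\rho_\sigma^2+\sum_{j\le\sigma}\min\{c_j^2,\theta^2r^2\}.\tag{13}
$$

Moreover, $z_j\le0$ and $d_j\le0$ for $j>\sigma$, and (P3) gives $\iota(z)\le\sigma+1$.

Now consider a client outside group $o_{\sigma+1}$, or any client if $\sigma=J$. Its value at a $\sigma$-blind point is obtained by computing $r$ from (13) and setting $z_j=d_j=a_j=0$ for $j>\sigma$. This *truncated value* depends on the instance only through $u_1,\dots,u_\sigma$ and $o_1,\dots,o_\sigma$.

*An auxiliary execution.* Any algorithm can be simulated by postponing the computations of each client until its next upload. We may therefore assume that the algorithm runs at most $\mathsf S$ sessions. Each session queries one adaptively chosen client, and all answers are public.

The auxiliary execution keeps a counter $\sigma$, initially $0$. At the start of a session with a client of group $i$, we *test* whether $o_{\sigma+1}=i$. If so, we reveal $u_{\sigma+1}$, increase $\sigma$, and repeat the test until it fails or $\sigma=J$. All queries in the session are answered by truncated values. We stop the execution if it exceeds either budget.

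Given the past and the owners, each unrevealed $u_j$ is uniform on the unit sphere of the orthogonal complement of the revealed directions. Apply spherical concentration to the queries and the output. All of them are blind for the current counter, except with probability at most

$$
2J(Q+1)\,\mathrm e^{-(n-J)\theta^2/8}\le\tfrac14.
$$

When they are all blind, the auxiliary and true executions coincide.

Call link $j$ *cheap* if it is revealed within its first $m/8$ tests. Before link $j$ is revealed, the execution depends on $o_j$ only through failed tests. Hence link $j$ is cheap with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ there are at most $J/2$ cheap links.

On that event, reaching $\sigma\ge J-1$ requires revealing at least $J/4$ links that are not cheap. Every test of a link after its first is the opening test of a new session. Each of these links therefore uses more than $m/8-1\ge m/16$ sessions, for a total of more than $mJ/64$.

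Consequently, if $\mathsf S\le mJ/64$, then with probability at least $1/2$ the true output is $\sigma$-blind for some $\sigma\le J-2$. In that case $z_{J-1}(\widehat x)\le0$, and Lemma 4 gives $\|\nabla f_\eta(\widehat x)\|\ge3\epsilon$. Averaging over $U$ and the owners, some fixed instance has $\mathbb E\|\nabla f_\eta(\widehat x)\|\ge3\epsilon/2$. Substituting the values of $m$ and $J$ proves the theorem. ∎
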